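# The Details Need Not Settle: A Sharp Step-Size Threshold for Macroscopic Learning with Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated labels rarely determine the microscopic model that is fitted to them, so the training algorithm has to choose among many perfect fits. In this paper, we ask whether gradient descent with random search (GDRS), an algorithm proposed for this task, ever makes the choice. For $M\ge3$ macroscopic labels and step sizes proportional to $k^{-a}$, we show that the answer changes exactly at $a=M/(M+4)$. Above this threshold, runs that approach the nondegenerate fits converge. At or below it, they cannot converge to any fit where a Lie bracket of the model's gradients has a component along the manifold of fits. If the brackets span the tangent spaces of a compact component, a run that approaches it accumulates at every one of its points. In particular, no exponent $a<1$ guarantees convergence for all problem sizes, even with exact gradients and a quadratic model.

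## 1 Introduction

Many models are trained on totals and then consulted about parts. An epidemic model fitted to national counts also makes a forecast for every county. Yang, Kiyavash, Song and He [1] call such training *macroscopic learning*. They write it as a minimax problem and solve it with GDRS, a method going back to Ermol'ev and Gaivoronskii [2]. The model takes gradient steps, while the dual variable is replaced whenever a random candidate beats it.

**Why ask whether the micro-model converges?** Macro labels are scarce, so the models that fit them typically form a manifold. Different points of this manifold can make very different micro predictions. The guarantees in [1] concern stationarity, which holds on the whole manifold. They do not say whether a county's forecast ever stabilizes.

**Why should random search matter?** With exact inner maximization, the residual contracts and the iterates converge. Under random search, the dual variable lags behind the residual, and the residual keeps tracing small loops around zero. For a nonlinear model, a closed loop of residuals need not return the parameters to their starting point.

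**What existing theory covers.** The closest results belong to two lines of work.

- **Convergence to a single point.** For analytic objectives and under moment conditions on the noise, bounded stochastic gradient iterates converge when $a>3/4$ (Tadić [3]) and when $a>2/3$ (Dereich and Kassing [4]). These exponents do not depend on the dimension. The noise must be a martingale difference, or satisfy averaging conditions such as those available for a well-mixing Markov chain. The noise of GDRS is different: its memory grows without bound as the fit improves.
- **Motion along minimizers.** Injected label noise causes a drift along the manifold of minimizers [5], and general gradient noise yields a diffusion in the small-step limit [6]. Pashakhanloo and Koulakov [7] describe a second-order diffusion driven by sampling noise. Lie brackets of gradients appear in the study of implicit bias [8] and in limits of rapidly forced systems [9]. Where these works have noise, it is supplied from outside. In GDRS, its size and time scale are set by the algorithm itself.

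**Our contributions.** We determine the exact step-size threshold for convergence of the micro-model, including the critical case. We also show that the failure can be total, with the iterates sweeping an entire manifold of fits forever. The proof uses perturbed test functions [10, 11] and the regeneration approach to Poisson equations [12, 13]. The main difficulty is that the rescaled search can stall for arbitrarily long times, which makes the solutions of these equations singular. We develop weighted derivative bounds that overcome this.

## 2 Macro-Learning with Random Search

### 2.1 Problem Setting

The data consist of $M$ macro points $(\xi_i,\bar y_i)$, each with micro features $x_{i1},\dots,x_{iN}$. A micro-model $h_\theta$, with $\theta\in\Theta\subset\mathbb R^d$, has residuals

$$e_i(\theta)=\frac1N\sum_{j=1}^N h_\theta(\xi_i,x_{ij})-\bar y_i .$$

Let $J$ be the Jacobian of $e$, and let $G=JJ^\top$. The nondegenerate fits form the manifold

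$$\mathcal M=\{\theta\in\operatorname{int}\Theta:\ e(\theta)=0,\ \operatorname{rank}J(\theta)=M\}.$$

The Lie brackets of the gradients are $b_{ij}=\nabla^2e_j\nabla e_i-\nabla^2e_i\nabla e_j$. For $z\in\mathcal M$, let $\mathcal B(z)$ be the span of their orthogonal projections onto the tangent space $T_z\mathcal M$. We call $z$ *twisted* if $\mathcal B(z)\neq\{0\}$.

**Example 1** (Quadratic micro-model). *Let $h_\theta(x)=\langle\theta,x\rangle^2$, and let $\Sigma_i$ be the second-moment matrix of the features in group $i$. Then $b_{ij}=4(\Sigma_j\Sigma_i-\Sigma_i\Sigma_j)\theta$. Twisting thus comes from groups whose second moments do not commute.*

### 2.2 The Algorithm

We use the squared loss and one dual value per macro point. Up to a factor $1/M$, the minimax objective of [1] is then

$$\Phi(\theta,u)=\langle u,e(\theta)\rangle-\tfrac12|u|^2=\tfrac12|e(\theta)|^2-\tfrac12|u-e(\theta)|^2 .$$

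With $\Pi$ the projection onto $\Theta$, an iteration of GDRS has two steps:

1. Set $\theta_{k+1}=\Pi[\theta_k-\eta_kJ(\theta_k)^\top u_k]$.
2. Draw $m$ independent candidates from a distribution $Q$. Among these and $u_k$, let $u_{k+1}$ be the one nearest to $e(\theta_{k+1})$.

## 3 Convergence Analysis

**Assumption 1.** *(i) $e$ is $C^\infty$, $\Theta$ is compact and convex, and $3\le M<d$. (ii) $Q$ has bounded support and a density $p$ with $|p(u)-p_0|\le C|u|^2$, where $p_0>0$. (iii) $m\ge1$ is fixed, $u_1\ne0$, and $\eta_k=\eta_1k^{-a}$ with $0<a<1$.*

Condition (ii) holds for the uniform distribution on a box around the origin. Let $\mathcal E$ be the event that all accumulation points of $(\theta_k)$ lie in $\mathcal M$. We first record that the macro error decays on $\mathcal E$, and that $\mathcal E$ does occur.

**Proposition 1.** *Under Assumption 1:*

(i) *Almost surely on $\mathcal E$, $|e(\theta_k)|+|u_k|\le k^{-a/M+o(1)}$.*

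(ii) *Let $\mathcal M_0$ be a compact connected component of $\mathcal M$, and fix $u_1$. The probability that $\operatorname{dist}(\theta_k,\mathcal M_0)\to0$ tends to one as $\operatorname{dist}(\theta_1,\mathcal M_0)$ and $\eta_1$ tend to zero.*

Our main result describes the micro level.

**Theorem 2** (Sharp threshold). *Under Assumption 1, the following hold almost surely on $\mathcal E$.*

(i) *If $a>M/(M+4)$, then $\theta_k$ converges.*

(ii) *If $a\le M/(M+4)$, then $\theta_k$ does not converge to a twisted point. If moreover $\theta_k$ approaches a compact connected component $\mathcal M_0$ on which $\mathcal B(z)=T_z\mathcal M$ everywhere, then every point of $\mathcal M_0$ is an accumulation point of $(\theta_k)$.*

The proofs are in Appendices A and B. The intuition for the exponent is as follows. A dual error of size $r$ is corrected after about $r^{-M}$ iterations, and the residual moves by $r$ in about $1/\eta_k$ iterations. These times balance at $r_k\asymp\eta_k^{1/M}$. Each loop of the residual moves the model along $\mathcal M$ by about its area, $r_k^2$. Symmetry cancels the mean displacement at orders $r_k^2$ and $r_k^3$, leaving a drift and a variance of order $r_k^4$ per loop. Convergence should therefore be decided by $\sum_k\eta_k^{1+4/M}$.

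**Remark.** Near $\mathcal M$, the critical order defined in [1] is $\delta_q=M/2$, so the threshold is $\delta_q/(\delta_q+2)$. It does not depend on $m$. A twisting condition is needed in (ii), because the gradient steps of a linear model are parallel to a subspace transverse to $\mathcal M$. The theorem also covers a dual network whenever the law of its $M$ outputs satisfies Assumption 1(ii). We do not treat mini-batches, $M\le2$, or $a=1$.

## 4 A Toy Example

Take the model of Example 1 with $N=2$ and $\theta=(\alpha,\beta,t_4,\dots,t_M)\in\mathbb C^2\times\mathbb R^{M-3}$, restricted to a large ball. Choose the features and labels so that

$$e(\theta)=\big(|\alpha|^2-1,\ |\beta|^2-1,\ |\alpha+\beta|^2-2,\ t_4^2-1,\dots,t_M^2-1\big).$$

For instance, the two micro predictions in the first group are $2(\operatorname{Re}\alpha)^2$ and $2(\operatorname{Im}\alpha)^2$.

The fits are the circles $|\alpha|=1$, $\beta=\pm\mathrm i\alpha$, $t_j=\pm1$, and $J$ has full rank on them. There, $b_{13}=4(-\beta,\alpha,0)=\mp4(\mathrm i\alpha,\mathrm i\beta,0)$ is a nonzero tangent vector. Theorem 2 gives the following.

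**Corollary 3.** *In this example, almost surely on $\mathcal E$, the micro prediction $2(\operatorname{Re}\alpha_k)^2$ converges if $a>M/(M+4)$. Otherwise it accumulates at every point of $[0,2]$, although the macro error tends to zero.*

With the schedule $a=1/2$ analyzed in [1], the prediction converges for $M=3$ and wanders for $M=4$. The extra label involves only a parameter on which the prediction does not depend. For $M\ge5$, wandering occurs even with square-summable steps. For any $a<1$, it occurs once $M\ge4a/(1-a)$, so the dimension-free exponents of [3, 4] have no analogue for GDRS.

## Statement of Broader Impact

A stable and accurate aggregate does not imply that the predictions beneath it have stabilized. When those predictions guide decisions about regions or individuals, their dependence on the stopping time should be checked separately.

# Appendix

Constants $c,C>0$ may change from line to line. We write $\mathbb E_k$ for expectation given $(\theta_j,u_j)_{j\le k}$, which determines $\theta_{k+1}$. For a process $X$, its drift is $\mathcal DX=\mathbb E_kX_{k+1}-X_k$. We often omit the index $k$.

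Let $z=\pi(\theta)$ be the nearest point of $\mathcal M$. Fix a relatively compact open set $\mathcal M'\subset\mathcal M$. For small $\epsilon_0$, the pair $(z,e)$ gives smooth coordinates near the closure of a tube $\mathcal U=\{z\in\mathcal M',\,|e|<\epsilon_0\}$. We may assume that this closure lies in $\operatorname{int}\Theta$, that $G\succeq2c_0I$ on it, and that $p\ge p_0/2$ for $|u|\le3\epsilon_0$.

Countably many sets $\mathcal M'$ exhaust $\mathcal M$. It therefore suffices to work on the event that $\theta_k\in\mathcal U$ for all large $k$. Processes defined through these coordinates are set to zero outside $\mathcal U$.

The micro features play no further role, and we reuse the letter $x$. Put

$$r_k=\Big(\frac{\eta_k}{mp_0}\Big)^{1/M},\qquad s_k=(x_k,v_k)=\frac{(e(\theta_k),u_k)}{r_k},\qquad w=v-x .$$

## A Proof of Proposition 1

The $u_k$ are bounded. For $\theta_k\in\mathcal U$ and small $\eta$, the projection is inactive, and

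$$e^+:=e(\theta_{k+1})=e-\eta\widetilde Gu,\qquad \widetilde G=G(\theta_k)+O(\eta|u|).\tag{1}$$

Hence $|e^+|\le(1-c_0\eta)|e|+C\eta|u-e|$. Also, $t=|u-e^+|$ differs from $|u-e|$ by at most $C\eta(|e|+|u-e|)$.

Fix $n>M$ and $\kappa\in(0,1]$, and let $P=|e|^n+\kappa|u-e|^n$. Young's inequality gives

$$|e^+|^n+\kappa t^n\le(1-c\eta)P+C\eta t^n .$$

The search never increases $t$, and it at least halves $t$ with probability at least $c\min(t,\epsilon_0)^M$. For small $\eta$, the expression $C\eta t^n-ct^n\min(t,\epsilon_0)^M$ is positive only if $t^M\le C\eta$. Thus

$$\mathbb E_kP_{k+1}\le(1-c\eta_k)P_k+C\eta_k^{1+n/M}.\tag{2}$$

Take $\kappa=1$ and $\widetilde P=P/r^n=|x|^n+|w|^n$. Since $r_k/r_{k+1}=1+o(\eta_k)$, for large $k$ we get

$$\mathcal D\widetilde P\le\eta(-c\widetilde P+C).\tag{3}$$

So for each large $k_0$, the expectation of $|s_k|^n$ on the event $\{\theta_j\in\mathcal U,\ k_0\le j<k\}$ is bounded in $k$. As $n$ is arbitrary, Borel–Cantelli gives the first bound in

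$$|s_k|\le k^{o(1)},\qquad \inf_k k|v_k|>0\qquad\text{a.s.}\tag{4}$$

The second bound holds because a candidate drawn at iteration $j$ has norm below $1/j$ with probability $O(j^{-M})$. This proves (i).

For (ii), take $\mathcal M'=\mathcal M_0$ and $n$ with $a(1+n/M)>1$. By (2), the process $P_k+C\sum_{j\ge k}\eta_j^{1+n/M}$, stopped on leaving $\mathcal U$, is a nonnegative supermartingale. Its initial value becomes arbitrarily small if we first take $\kappa$ small, and then $|e(\theta_1)|$ and $\eta_1$. Leaving $\mathcal U$ requires $P_k\ge\epsilon_0^n$. The maximal inequality and (4) finish the proof. ∎

## B Proof of Theorem 2

### B.1 Technical Lemmas

We first study the limit of $s_k$ with $z\in\mathcal M'$ frozen. Let $E=\{s=(x,v):v\ne0\}$, and let $B(s)=\{v':|v'-x|<|w|\}$ be the set of improving candidates. With $G=G(z)$, define

$$Lf=-\langle Gv,\nabla_xf\rangle+Kf,\qquad Kf(s)=\int_{B(s)}[f(x,v')-f(x,v)]\,dv'.$$

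This generates a piecewise deterministic process $s(t)$, whose expectations we denote by $\mathsf E$. It follows the flow $(x-tGv,v)$, and it jumps to $v'\in B(s)$ with Lebesgue intensity. Jumps decrease $|w|$, so the process does not explode.

For nonsmooth $f$, the equation $Lf=h$ means that the increment of $f$ along every flow segment is the integral of $h-Kf$. Dynkin's formula holds locally for such $f$ [14].

Set

$$\langle s\rangle=1+|s|,\qquad\gamma=\frac1{M+1},\qquad\varrho=|w|+|v|^\gamma .$$

Then $\varrho^M\ge|v|^{1-\gamma}$ and $|s|\le C\varrho\langle s\rangle$. We write $f\prec F$ if, for every $\epsilon>0$, there are $C,n$ such that

$$|f|\le C\langle s\rangle^n|v|^{-\epsilon}F .$$

All bounds are uniform in $z$. By (4), a function $f\prec1$ is at most $k^{o(1)}$ along the iterates.

We will use two elementary bounds, valid for every center $y$:

$$\int_{|v'-y|<t}|v'|^{-\beta}dv'\le Ct^{M-\beta}\ \ (0\le\beta<M),\qquad \int_{S^{M-1}}|y+t\omega|^{-\beta}d\omega\le Ct^{-\beta}\ \ (0\le\beta<M-1).\tag{5}$$

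**Lemma 4** (Accessibility). *For each compact $D\subset E$ there are $t_0,c>0$ such that, from every starting point in $D$, the law of $s(t_0)$ dominates $c$ times Lebesgue measure on $D$.*

**Proof.** Let $q(x,v)=2\langle x,v\rangle-|v|^2$. A jump is allowed exactly when it increases $q$, and the flow decreases $q$ at rate $2\langle Gv,v\rangle$. Choose $T$ so that flowing from $D$ for any time $t\ge T$ gives $q\le-1$ forward and $q\ge1$ backward.

Given $(x,v),(\tilde x,\tilde v)\in D$ and $t_1,t_2\in[T,T+1]$, put

$$x_1=x-t_1Gv,\qquad x_2=\tilde x+t_2G\tilde v,\qquad v'=\frac{G^{-1}(x_1-x_2)}{t_0-t_1-t_2}.$$

For large $t_0$ we have $|q(x_i,v')|<1$. The jumps $v\to v'$ at time $t_1$ and $v'\to\tilde v$ at time $t_0-t_2$ are then allowed, and they lead to $(\tilde x,\tilde v)$.

These two-jump paths have density bounded below in $(t_1,t_2,v',\tilde v)$. For fixed times, the map $(v',\tilde v)\mapsto(\tilde x,\tilde v)$ is an affine bijection with bounded determinant. The claim follows. ∎

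Fix a probability measure $\nu$ with a smooth density of compact support in $E$, invariant under $(x,v)\mapsto(Ox,Ov)$ for all orthogonal $O$.

**Lemma 5** (Poisson equation).

(a) *Let $0\le\beta_1\le\beta_2<M$. If $f\prec|v|^{-\beta_2}$ and $Lf\prec\varrho^M(t_1|v|^{-\beta_1}+t_2|v|^{-\beta_2})$, then*

$$f-\nu f\prec t_1|v|^{-\beta_1}+t_2|v|^{-\beta_2},$$

*uniformly in $t_1,t_2\ge0$. If a sequence $f_j$ satisfies the hypotheses uniformly and $Lf_j$ converges pointwise, then so does $f_j-\nu f_j$.*

(b) *If $h\prec\varrho^M$ and $\mathsf E_\nu h(s(t))=0$ for all $t$, there is a unique $f\prec1$ with $Lf=h$ and $\nu f=0$.*

**Proof.** *A Lyapunov function.* For $0<\beta<M<n$, let

$$V_0=|v|^{-\beta}(2+\tanh\sigma),\qquad \sigma=\frac{\langle x,v\rangle}{|v|^{1+\gamma}},$$

$$V=V_0+|x|^n+|w|^n,\qquad F=\varrho^M|v|^{-\beta}+|s|^n .$$

By (5),

$$LV_0\le-c|v|^{1-\gamma-\beta}\operatorname{sech}^2\sigma-c|w|^M|v|^{-\beta}+C|w|^{M-\beta}.$$

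If $|v|\le1$ and $|\sigma|>2$, then $|w|\ge|v|^\gamma$. So for $|v|\le1$ the first two terms total at most $-c\varrho^M|v|^{-\beta}$. The last term is at most $C\varrho^M|v|^{-\gamma\beta}$, which is negligible in comparison as $v\to0$.

Young's inequality and $K|w|^n=-c|w|^{n+M}$ give

$$L(|x|^n+|w|^n)\le-c|s|^n+C\min(1,|w|^M).$$

Considering first small $|v|$ and then large $|s|$, we obtain $LV\le-cF+C1_D$ for a compact $D\subset E$. We enlarge $D$ to contain the support of $\nu$ and to serve any given finite list of pairs $(\beta,n)$.

*Regeneration.* Wait until the process is in $D$, and then run it for time $t_0$. By Lemma 4 and splitting [12], this attempt can be declared successful with a fixed probability, in such a way that its endpoint has law $\nu$ given success. Repeat until the first success, ending at time $\tau$.

The expected time spent in $D$ before $\tau$ is bounded. For bounded stopping times $\tau'$, Dynkin's formula and Fatou's lemma therefore give

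$$\mathsf E_sV(s(\tau\wedge\tau'))+c\,\mathsf E_s\int_0^{\tau\wedge\tau'}F\,dt\le V(s)+C\le CV(s).\tag{6}$$

Before $\tau$, the path thus stays in a random compact subset of $E$, where $F$ is bounded below. Hence $\tau<\infty$. The state $s(\tau)$ has law $\nu$ and is independent of $\tau$.

*Part (a).* Include in the list a pair for which $|f|^{1+\delta}\le CV$ with some $\delta>0$. Then (6) gives the uniform integrability needed for

$$f(s)-\nu f=-\mathsf E_s\int_0^\tau Lf\,dt .$$

By Young's inequality, a function $\prec\varrho^M|v|^{-\beta_i}$ is at most $CF$ for any $\beta\in(\beta_i,M)$ and a suitable $n$. Both claims now follow from (6), the second by dominated convergence.

*Part (b).* Let $f_\epsilon(s)=-\mathsf E_s\int_0^\infty e^{-\epsilon t}h\,dt$. Then $\nu f_\epsilon=0$, and conditioning on the first jump gives $Lf_\epsilon=h+\epsilon f_\epsilon$. By regeneration,

$$f_\epsilon(s)=-\mathsf E_s\int_0^\tau e^{-\epsilon t}h\,dt .$$

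So $f_\epsilon$ converges pointwise as $\epsilon\to0$. It is dominated by $CV$ for every $\beta\in(0,M)$ and a suitable $n$. The limit is the required solution, and (a) gives uniqueness. ∎

For locally Lipschitz $f(z,x,v)$, define

$$[\![f]\!]=|f|+|\nabla_zf|+\varrho|\nabla_xf|+|v||\nabla_vf|,$$

where gradient norms denote local Lipschitz constants.

**Lemma 6** (Regularity). *Let $\beta\in\{0,\gamma\}$. Suppose that $f\prec|v|^{-\beta}$, that $\nu f$ is Lipschitz in $z$, and that $Lf=h$ for each $z$, with $[\![h]\!]\prec\varrho^M|v|^{-\beta}$. Then $[\![f]\!]\prec|v|^{-\beta}$. If $\beta=0$, then also $|\nabla_xKf|\prec|v|^{-\gamma}$ and $|\nabla_zKf|\prec1$.*

**Proof.** Let $S(x,v)=((I+R')x+y,(I+R)v)$, with $y,R,R'$ small. After a change of variables, $K(f\circ S)(s)$ and $(Kf)(Ss)$ have the same integrand, up to the factor $\det(I+R)^{-1}$.

Their domains are $(I+R)B(s)$ and $B(Ss)$. These differ only within distance $\vartheta=C(|y|+(|R|+|R'|)|s|)$ of the sphere $\partial B(s)$. Integrating over this shell with (5),

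$$K(f\circ S)-(Kf)\circ S\prec\big[\vartheta(\varrho+\vartheta)^{M-1}+|R|\varrho^M\big]|v|^{-\beta}.\tag{7}$$

*Translations.* Take $R=R'=0$. Then $S$ commutes with the flow, so $L(f\circ S-f)$ is $h\circ S-h$ plus the left side of (7). Both terms are

$$\prec|y|(\varrho+|y|)^{M-1}|v|^{-\beta}\prec\varrho^M|v|^{-\beta}\big(|y||v|^{-\gamma}+|y|^2|v|^{-1}\big).$$

Since $\nu$ is smooth, $\nu(f\circ S-f)=O(|y|)$. Lemma 5(a) gives

$$f(x+y,v)-f(x,v)\prec|v|^{-\beta}\big(|y||v|^{-\gamma}+|y|^2|v|^{-1}\big).\tag{8}$$

Thus $f$ is locally Lipschitz in $x$, with $|\nabla_xf|\prec|v|^{-\beta-\gamma}$. In particular, $Kf$ is continuous in $x$, so $f$ is differentiable along every flow line.

*Linear maps and the parameter.* Take $y=0$. Put $\tilde f=f(z',S\,\cdot)$ and $t=|R|+|R'|+|z'-z|$.

The derivative of $\tilde f$ in the $x$-direction $-(I+R')^{-1}G(z')(I+R)v$ is $(h-Kf)(z',S\,\cdot)$. Replacing this direction by $-G(z)v$ changes the upper derivative by

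$$\prec t|v|^{1-\gamma-\beta}\le t\varrho^M|v|^{-\beta}.$$

With (7) and the hypothesis on $h$, this gives $L(\tilde f-f)\prec t\varrho^M|v|^{-\beta}$, where $L$ and $f$ are taken at $z$. Also $\nu(\tilde f-f)=O(t)$. By Lemma 5(a), $\tilde f-f\prec t|v|^{-\beta}$.

This bounds $|\nabla_zf|$, $|x||\nabla_xf|$ and $|v||\nabla_vf|$. Together with (8), it bounds $[\![f]\!]$. The claims on $Kf$ follow by applying $K$ to the same differences and using (5) and (7). ∎

**Lemma 7** (The area corrector). *Let $A(z)$ be a smooth antisymmetric matrix. There is a solution of $L\psi=\langle Ax,v\rangle$ that is even in $s$ and differentiable in $x$, with $[\![\psi]\!]\prec1$ and $[\![\nabla_x\psi]\!]\prec|v|^{-\gamma}$. If $A(z)\ne0$, the continuous function*

$$\Gamma(z,s)=\int_{B(s)}[\psi(z,x,v')-\psi(z,x,v)]^2dv'$$

*is positive for some $s$.*

**Proof.** Coordinate reflections in an eigenbasis of $G$ preserve $L$ and $\nu$. So $\mathsf E_\nu[x(t)v(t)^\top]$ is diagonal in that basis, and $h=\langle Ax,v\rangle$ has mean zero at all times.

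Since $[\![h]\!]\prec|v|\prec\varrho^M$, Lemmas 5(b) and 6 give a solution $\psi$ with $[\![\psi]\!]\prec1$. It is even by uniqueness.

Let $f_t$ be the difference quotients of $\psi$ in $x_i$. As $x_i$ increases, the boundary point $x+|w|\omega$ of $B(s)$ moves outward at speed $\omega_i-w_i/|w|$. Hence $Lf_t\to\partial_{x_i}h-I_i$ pointwise, where

$$I_i=|w|^{M-2}\int_{S^{M-1}}(|w|\omega_i-w_i)\big[\psi(x,x+|w|\omega)-\psi(x,v)\big]d\omega .$$

Here we used that $\psi$ is continuous on $E$, and that by (5) its singularity is uniformly integrable on spheres.

The bounds leading to (8) are uniform in $t$, and $\nu f_t$ converges because $\nu$ is smooth. By Lemma 5(a), $\partial_{x_i}\psi$ exists everywhere. By dominated convergence, it solves

$$L\partial_{x_i}\psi=\partial_{x_i}h-I_i .$$

We claim that $[\![I_i]\!]\prec\varrho^{M-1}$. The bounds on $I_i$ and $\nabla_zI_i$ follow from (5). A derivative in $x$ or $v$ produces three terms:

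- The derivative of the prefactor contributes $\prec\varrho^{M-2}$.
- The derivative of $\psi(x,x+|w|\omega)$ is at most $C\langle s\rangle^n|x+|w|\omega|^{-1-\epsilon}$. Since $M\ge3$, (5) applies, and this also contributes $\prec\varrho^{M-2}$.
- The derivative of $\psi(x,v)$ contributes $\prec\varrho^{M-2}$ in $x$ and $\prec\varrho^{M-1}/|v|$ in $v$.

This proves the claim. Now $\varrho^{M-1}\le\varrho^M|v|^{-\gamma}$, and integration by parts shows that $\nu\,\partial_{x_i}\psi$ is Lipschitz in $z$. Lemma 6 with $\beta=\gamma$ gives $[\![\nabla_x\psi]\!]\prec|v|^{-\gamma}$.

Finally, suppose that $\Gamma(z,\cdot)\equiv0$. Then $\psi$ does not depend on $v$, and its equation reads $\nabla_x\psi=-G^{-1}Ax$. So $G^{-1}A$ is symmetric, that is, $AG+GA=0$. As $G\succ0$, this forces $A=0$. ∎

### B.2 A Corrected Coordinate on the Manifold

Let $\zeta$ be a smooth function on $\mathcal M$. The vector $J\nabla(\zeta\circ\pi)$ vanishes on $\mathcal M$, so it equals $A_0(z)e+O(|e|^2)$. Let $W(z)$ be the symmetric solution of $GW+WG=-A_0-A_0^\top$, and put

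$$Z(\theta)=\zeta(z)+\tfrac12\langle W(z)e,e\rangle .$$

Taylor expansion in $e$ gives

$$J\nabla Z=A(z)e+A_2(z)[e,e]+O(|e|^3),\qquad G(\theta)=G(z)+G_1(z)[e]+O(|e|^2),$$

where $A=A_0+GW$ is antisymmetric. Differentiating $\langle\nabla e_j,\nabla Z\rangle$ along $\nabla e_i$ at a point of $\mathcal M$ shows that $\langle b_{ij},\nabla\zeta\rangle=(AG)_{ji}-(AG)_{ij}$. Therefore

$$\nabla\zeta(z)\not\perp\mathcal B(z)\quad\Longrightarrow\quad A(z)\ne0.\tag{9}$$

**One iteration in rescaled variables.** Since $\eta=O(r^2)$, equation (1) and Taylor's formula show that the gradient step takes $(z,x,Z)$ to

$$\begin{aligned}
z^+&=z+O(\eta r^2\langle s\rangle|v|),\\
x^+&=x-\eta(G+rG_1[x])v+O(\eta r^2\langle s\rangle^2|v|),\\
Z^+&=Z-\eta r^2\langle Ax,v\rangle-\eta r^3\langle A_2[x,x],v\rangle+O(\eta r^4\langle s\rangle^3|v|).
\end{aligned}\tag{10}$$

The best new candidate has density $mp(u')\,Q\{u:|u-e^+|\ge|u'-e^+|\}^{m-1}$. So the search replaces $v$ by $v'\in B(x^+,v)$ with density

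$$\eta\big(1+O(r^2\langle s\rangle^M)\big),\tag{11}$$

and otherwise keeps $v'=v$. Finally, $s_{k+1}=(r_k/r_{k+1})(x^+,v')$, which is a dilation by $1+O(1/k)$.

**The correctors.** Take $\psi$ from Lemma 7, and let

$$h_3=\langle A_2[x,x],v\rangle+\langle G_1[x]v,\nabla_x\psi\rangle .$$

This function is odd in $s$, and $s\mapsto-s$ preserves $L$ and $\nu$. Also $[\![h_3]\!]\prec|v|^{1-\gamma}\le\varrho^M$. Lemmas 5(b) and 6 give $\psi_3$ with $L\psi_3=h_3$ and $[\![\psi_3]\!]\prec1$. Define

$$Y_k=Z(\theta_k)+r_k^2\psi(z_k,s_k)+r_k^3\psi_3(z_k,s_k).$$

By (4), $Y_k-\zeta(z_k)\to0$.

Write $O_*(t)$ for a quantity that, for every $\epsilon>0$, is bounded by $Ct\langle s\rangle^n(1+|w|^M|v|^{-\epsilon})$ for some $C,n$.

**Lemma 8.** *We have*

$$\mathcal DY=O_*(\eta r^4)+O(r^2k^{-1+o(1)}),\qquad \mathbb E_k|Y_{k+1}-Y_k|^j\prec\eta r^{2j}\quad(j=2,3).$$

*Uniformly for $s_k$ in a compact subset of $E$, $\ \mathbb E_k(Y_{k+1}-Y_k)^2=\eta r^4(\Gamma(z_k,s_k)+o(1))$.*

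**Proof.** Let $f$ be $\psi$ or $\psi_3$, and let $h=Lf$. We follow $f$ through one iteration.

- Moving $x$ to $x-\eta Gv$ changes $f$ by $\eta(h-Kf)+O_*(\eta^2)$. Indeed, $|\nabla_x(h-Kf)|\prec|v|^{-\gamma}$, and the factor $|v|$ in the displacement absorbs this singularity.
- Moving $z$ to $z^+$ changes $f$ by $O_*(\eta r^2)$, again because of the factor $|v|$ in (10).
- By (11) and (5), the search changes $f$ on average by $\eta Kf(z^+,x^+,v)+O_*(\eta r^2)$. By Lemma 6, this is $\eta Kf(z,s)+O_*(\eta r^2)$.
- The dilation contributes $\prec1/k$ on average, since $|x||\nabla_xf|+|v||\nabla_vf|\prec1$.

Therefore

$$\mathcal Df=\eta h+\big[f(z,x^+,v)-f(z,x-\eta Gv,v)\big]+O_*(\eta r^2)+O(k^{-1+o(1)}).$$

For $\psi_3$, the bracket is $O_*(\eta r)$. For $\psi$, the bound on $[\![\nabla_x\psi]\!]$ shows that the bracket is

$$-\eta r\langle G_1[x]v,\nabla_x\psi\rangle+O_*(\eta r^2).$$

Combine these expansions with (10). The terms of order $\eta r^2$ cancel by the equation for $\psi$, and those of order $\eta r^3$ cancel by the definition of $h_3$. Replacing $r_{k+1}$ by $r_k$ in the prefactors costs $O(r^2k^{-1+o(1)})$. This proves the drift estimate.

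The same bounds show that $Y_{k+1}-Y_k$ equals the change in $r^2\psi+r^3\psi_3$ caused by the search, plus a remainder with conditional $L^3$ norm $\prec\eta r^2$. The moment estimates follow from (11), (5) and the continuity of $\Gamma$. ∎

### B.3 Proof of (i): Convergence above the Threshold

We have $\eta_kr_k^4\asymp k^{-a(1+4/M)}$, and the exponent exceeds one. By Lemma 8 and (4), the drifts of $Y_k$ are almost surely absolutely summable, and so are the conditional variances.

A martingale converges on the event that its conditional variances are summable. Hence $Y_k$ converges, and so does $\zeta(z_k)$. Taking for $\zeta$ each coordinate function shows that $z_k$ converges. Since $e(\theta_k)\to0$, $\theta_k$ converges as well. ∎

### B.4 Proof of (ii): Wandering at and below the Threshold

Now $\sum_k\eta_kr_k^4=\infty$. Let $\mathcal C\subset\mathcal M'$ be a compact set on which $A\ne0$. We will show that, almost surely,

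$$z_k\notin\mathcal C\quad\text{infinitely often}.\tag{12}$$

By Lemma 8 and Young's inequality, there are $n>M$ and $C_1$ such that

$$|\mathcal DY|\le C_1\eta r^4\mathcal N+\text{(a summable term)},\qquad \mathcal N=\langle s\rangle^n+|w|^M/|v| .$$

The next lemma shows that the variance controls this drift on average.

**Lemma 9.** *There are a function $U(z,s)$ with $0\le U\le C\langle s\rangle^{n+1}/|v|$, a compact set $D'\subset E$ and a constant $C_2$ such that, for all large $k$ with $z_k\in\mathcal C$,*

$$\mathcal DU\le\eta(-\mathcal N+C_2\Gamma1_{D'}).$$

**Proof.** *Reaching a compact set.* Let

$$U_0=\frac{1+(1+\langle x,v\rangle/|v|)_+}{|v|}.$$

Neither the dilation nor the gradient step increases $U_0$. By (1), the gradient step decreases it by at least $c_0\eta$ when $|s|\le1/2$.

By (4), the density (11) eventually lies in $[\eta/2,2\eta]$. Using (5) and $|x^+-x|\le C\eta|v|$, we get

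$$\mathcal DU_0\le\eta\big(-c_01_{\{|s|\le1/2\}}+C\langle s\rangle|w|^{M-1}-c|w|^M/|v|+o(1)\big).$$

Let $U_1=U_0+\kappa\widetilde P$, with $\kappa$ so small that the constant in (3) contributes at most $c_0/4$. In each region near the boundary of $E$, one negative term dominates the positive ones:

- for small $|s|$, the term $-c_0$;
- for large $|s|$, the term $-c\kappa|s|^n$ from (3);
- for intermediate $|s|$ and small $|v|$, the term $-c|w|^M/|v|$.

Hence, for a compact set $D\subset E$,

$$\mathcal DU_1\le\eta(-c_3\mathcal N+C_31_D).\tag{13}$$

*Reaching positive variance.* Fix $z_0\in\mathcal C$, and take $L$ at $z_0$. By Lemma 7, there is a nonzero $g_0\in C_c^\infty(E)$ with $0\le g_0\le\Gamma(z,\cdot)$ for all $z$ near $z_0$. Call a nonnegative $g\in C_c^\infty(E)$ *dominated* if $g\le Cg_0+L\chi$ for some $C$ and some $\chi\in C_c^\infty(E)$.

Given a dominated $g$ and $T>0$, put

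$$\chi_g(x,v)=\int_0^Te^{-\mu t}g(x-tGv,v)\,dt,$$

with $\mu\ge1+\operatorname{vol}B(s)$ on the support of $\chi_g$. Its derivative along the flow is at least $\mu\chi_g-g$. Therefore

$$\chi_g(s)+\int_{B(s)}\chi_g(x,v')\,dv'\le g(s)+L\chi_g(s).$$

Every nonnegative function in $C_c^\infty(E)$ below the continuous left side is thus dominated.

Consider the set of states at which some dominated function is positive. It contains $\{g_0>0\}$. We have just shown that it contains every state that can enter it by a flow segment or a jump. By Lemma 4, it is all of $E$. A finite sum now gives $1_D\le Cg_0+L\chi$.

For $z$ near $z_0$, replacing $G(z_0)$ by $G(z)$ changes $L\chi$ by at most $\delta=c_3/(2C_3)$. A partition of unity in $z$ yields a smooth, compactly supported $\chi(z,s)$ and a compact set $D'$ with

$$1_D-\delta\le C\Gamma1_{D'}+L\chi\qquad\text{on }\mathcal C\times E .$$

By (10), (11) and $1/k=o(\eta)$, we have $\mathcal D\chi=\eta(L\chi+o(1))$. In view of (13) and $\mathcal N\ge1$, a large multiple of $U_1+C_3(\sup\chi-\chi)$ has the required properties. ∎

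**Proof of (12).** Set $\Lambda=12C_1C_2$. Let $\Psi$ be a bounded smooth function with bounded derivatives, equal to $e^{\Lambda y}$ for $|y|\le\sup_{\mathcal U}|Z|+1$. Consider the nonnegative process

$$X_k=\sup\Psi-\Psi(Y_k)+3C_1\Lambda\,r_k^4e^{\Lambda Z(\theta_k)}U(z_k,s_k).$$

Suppose that $z_k\in\mathcal C$ for all large $k$. Since $Y_k-Z(\theta_k)\to0$, Taylor's formula and Lemma 8 give, up to a summable term,

$$\mathcal D\Psi(Y)\ge\eta r^4e^{\Lambda Z}\big(-2C_1\Lambda\mathcal N+\tfrac14\Lambda^2\Gamma1_{D'}-o(1)\big).$$

The next value of the weight $r^4e^{\Lambda Z}$ is known at time $k$. By (10), it exceeds the current value by at most $C\eta r^6\langle s\rangle^3|v|$. The factor $|v|$ cancels the singularity of $U$, so this change contributes $o(\eta r^4)$ to $\mathcal DX$.

Now apply Lemma 9. Since $3C_1C_2\Lambda=\Lambda^2/4$, the terms in $\Gamma$ cancel. Up to a summable term,

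$$\mathcal DX\le\eta r^4e^{\Lambda Z}\big(-C_1\Lambda\mathcal N+o(1)\big)\le-c\,\eta r^4 .$$

The positive parts of $\mathcal DX$ are thus summable, while the negative parts are not. By the Robbins–Siegmund theorem [15], this has probability zero for a nonnegative adapted process. This proves (12).

**Conclusion.** By (9), every twisted point has a compact neighborhood on which $A\ne0$ for a suitable $\zeta$. The interiors of countably many such neighborhoods cover the twisted points. So (12) excludes convergence to any of them.

Finally, let $\mathcal M_0$ be as in the theorem, and take $\mathcal M'=\mathcal M_0$. Let $\mathcal O\subset\mathcal M_0$ be open and nonempty. A Morse function on $\mathcal M_0$ has finitely many critical points, and a diffeomorphism of this connected manifold moves them all into $\mathcal O$. Let $\zeta$ be the resulting function.

Since $\mathcal B(z)=T_z\mathcal M$, (9) gives $A\ne0$ on $\mathcal C=\mathcal M_0\setminus\mathcal O$. By (12), $z_k\in\mathcal O$ infinitely often. Let $\mathcal O$ range over a countable base. Since $|\theta_k-z_k|\to0$, every point of $\mathcal M_0$ is an accumulation point of $(\theta_k)$. ∎
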